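# Hyperbolic Polynomials and the Schwarz Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $p$ be a real homogeneous polynomial, hyperbolic with respect to a vector $d$. Bauschke, Güler, Lewis and Sendov proved that the sum of the $k$ largest roots of $t\mapsto p(x-td)$ is sublinear in $x$, and hence that every symmetric convex function of the roots is convex in $x$. We give a short proof that starts from the definition of hyperbolicity. One application of the Schwarz lemma shows that the sum of the positive roots is subadditive, and this inequality settles all $k$ at once. The proof uses neither Gårding's convexity theorem, which it recovers, nor auxiliary hyperbolic polynomials, nor determinantal representations.

**2020 Mathematics Subject Classification.** Primary 52A41; Secondary 15A42, 30C80, 90C25.

**Key words and phrases.** convexity, eigenvalue, hyperbolic polynomial, majorization, Schwarz lemma, symmetric function.

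## 1 Introduction

By a classical inequality of Fan [4], the sum of the $k$ largest eigenvalues of a Hermitian matrix is a sublinear function of the matrix. Davis [3] showed that every symmetric convex function of the eigenvalues is convex. Bauschke, Güler, Lewis and Sendov discovered that both results persist when the determinant is replaced by any hyperbolic polynomial [2, Corollary 3.3 and Theorem 3.9]. Our aim is a simpler proof of their theorem.

The original proof has two layers. The first is Gårding's theorem [5] that the largest eigenvalue is convex. The usual proof of that theorem introduces the hyperbolicity cone and shows that the polynomial is hyperbolic with respect to each of its points; see Renegar [12] and Harvey and Lawson [7] for streamlined accounts. The second layer uses the fundamental theorem on symmetric polynomials. From a hyperbolic polynomial of degree $m$ it builds another of degree $\binom mk$, to which Gårding's theorem is applied.

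Gurvits [6, Corollary 1.3] instead reduced the result to the matrix case. His reduction rests on the much deeper Helton–Vinnikov theorem [8], in the form given in [9]. It also yields the stronger Lidskii inequalities, which Serre [13] later proved without determinantal representations.

We replace both layers of the original proof by one argument about the polynomial

$$z\mapsto p(x+z^2y-tzd).$$

If $p(x)p(y)\ne0$ and $\operatorname{Re}t>0$, hyperbolicity keeps its zeros off the imaginary axis. The zeros to the right of the axis therefore define a holomorphic function of $t$, of modulus at most one. This function vanishes at the positive eigenvalues of $x+y$, while its behaviour at infinity records the positive eigenvalues of $x$ and of $y$. The Schwarz lemma compares the two.

Several ideas here have precedents. Using hyperbolicity to stop zeros from crossing a line is Gårding's device [5]. For matrices, our polynomial comes from the quadratic pencil of damped vibrations, whose zeros in a half-plane are counted in theorems of Kelvin–Tait–Chetaev type. Reading eigenvalue sums from the expansion of a Blaschke product at infinity is familiar from trace formulas [14], and is a form of the boundary Schwarz lemma. We have not found this combination applied to hyperbolic polynomials. The concluding passage from eigenvalue sums to convex functions is classical, and is essentially the one used in [2].

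### Notation

We write $H$ for the open right half-plane, and $r^+:=\max\{r,0\}$ for real $r$. The decreasing rearrangement of $w\in\mathbb R^m$ is $w_\downarrow$. Zeros are always listed with multiplicity, and an empty product equals $1$.

A function with values in $[-\infty,+\infty]$ is *convex* if its epigraph is convex. It is *strictly convex* if, in addition, it omits the value $-\infty$ and the convexity inequality is strict between distinct points of its domain. A function on $\mathbb R^m$ is *symmetric* if permuting the coordinates does not change its value.

## 2 Tools

Our standing assumption is the following.

> $X$ is a finite-dimensional real vector space, and $p$ is a real homogeneous polynomial of degree $m\ge1$ on $X$, hyperbolic with respect to $d\in X$.

### Hyperbolic polynomials and eigenvalues

**Definition 2.1 (eigenvalues)** *Hyperbolicity* means that $p(d)\neq0$ and that each $x\in X$ has real *eigenvalues* $\lambda_1(x)\ge\dots\ge\lambda_m(x)$ such that

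$$p(x-td)=p(d)\prod_{j=1}^m\bigl(\lambda_j(x)-t\bigr). \tag{1}$$

We put

$$\lambda:=(\lambda_1,\dots,\lambda_m),\qquad \sigma_k:=\sum_{j=1}^k\lambda_j,\qquad \tau:=\sum_{j=1}^m\lambda_j^+ .$$

We extend $p$ to the complexification of $X$, so that (1) holds for complex $t$. By (1) and homogeneity, the eigenvalues of $-x$ are the negatives of those of $x$, and

$$\lambda_j(rx+sd)=r\lambda_j(x)+s\qquad(r\ge0,\ s\in\mathbb R). \tag{2}$$

**The Hermitian matrices.** For $p=\det$ and $d=I$ we obtain the usual eigenvalues, and $\tau(x)$ is the trace of the positive part of $x$.

### Holomorphic functions

We need three textbook facts; see [1] for background.

**Fact 2.2 (Hurwitz)** Suppose a family of polynomials converges locally uniformly to a nonzero polynomial $Q$. Then each sufficiently small disc centred at an $r$-fold zero of $Q$ eventually contains exactly $r$ zeros of the approximating polynomial.

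**Fact 2.3 (sums over zeros)** Let $P_t$ be a polynomial of fixed degree whose coefficients are holomorphic in $t\in H$. Suppose its zeros $z_j$ always lie in an open set $\Omega$, and $\varphi$ is holomorphic on $\Omega$. Then $\sum_j\varphi(z_j)$ is holomorphic in $t$.

**Proof.** For $t$ near $t_0$, the sum equals $\frac1{2\pi i}\oint\varphi(z)P_t'(z)/P_t(z)\,dz$, taken over fixed small circles around the distinct zeros of $P_{t_0}$. ∎

**Fact 2.4 (Schwarz lemma)** Suppose $B$ is holomorphic on $H$ with $|B|\le1$, and the positive numbers $c_1,\dots,c_n$ are among its zeros, counted with multiplicity. Then

$$|B(t)|\le\prod_{j=1}^n\left|\frac{t-c_j}{t+c_j}\right|\qquad(t\in H).$$

**Proof.** The function $(t-c_1)/(t+c_1)$ maps $H$ conformally onto the unit disc and sends $c_1$ to $0$. By the usual Schwarz lemma, dividing $B$ by it leaves a holomorphic function of modulus at most $1$. Repeat for $c_2,\dots,c_n$. ∎

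## 3 Convexity

### Sublinearity of eigenvalue sums

All the work is in the next result.

**Theorem 3.1 (sum of the positive eigenvalues)** For all $x,y\in X$,

$$\tau(x+y)\le\tau(x)+\tau(y).$$

**Proof.** We may assume $p(x)p(y)\ne0$: otherwise add $\varepsilon d$ to both vectors and let $\varepsilon\to0$, using (2). For $t\in H$, the polynomial

$$P_t(z):=p(x+z^2y-tzd)$$

has degree $2m$, leading coefficient $p(y)$ and constant term $p(x)$. None of its zeros $z_1,\dots,z_{2m}$ lies on the imaginary axis. Indeed, if $z\ne0$ is purely imaginary, then $x+z^2y\in X$ while $tz\notin\mathbb R$, so $P_t(z)\ne0$ by (1). Define

$$B(t):=\prod_{z_j\in H}\frac{1-z_j}{1+z_j}.$$

Every factor has modulus less than $1$, so $|B|\le1$.

*Step 1: the zeros of $B$.* Using principal logarithms, let $\varphi(z):=\log(1+z)$ on $H$ and $\varphi(z):=\log(1-z)$ on $-H$. Since $p(y)\prod_j(1-z_j)=P_t(1)$, we have

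$$B(t)=\frac{p(x+y-td)}{p(y)}\,\exp\Bigl(-\sum_{j=1}^{2m}\varphi(z_j)\Bigr).$$

By Fact 2.3, $B$ is holomorphic on $H$. Its zeros, with multiplicity, are the positive eigenvalues $c_1,\dots,c_n$ of $x+y$. Fact 2.4 therefore gives, as $t\to+\infty$ along the real axis,

$$|B(t)|\le\prod_{j=1}^n\frac{t-c_j}{t+c_j}=1-\frac2t\,\tau(x+y)+o(1/t). \tag{3}$$

*Step 2: the size of $B$ at infinity.* As $t\to+\infty$,

$$P_t(w/t)=p(x-wd+w^2y/t^2)\longrightarrow p(x-wd)$$

locally uniformly in $w$. By Fact 2.2, $m$ zeros of $P_t$ have the form $(\lambda_j(x)+o(1))/t$, for $1\le j\le m$. Passing to $z^{2m}P_t(1/z)$ interchanges $x$ and $y$, so $m$ zeros of $P_t$ have reciprocals $(\lambda_j(y)+o(1))/t$. The first group tends to $0$ and the second to $\infty$, so together they account for all $2m$ zeros.

The eigenvalues of $x$ and $y$ are nonzero. Hence, for large $t$, a zero lies in $H$ exactly when the corresponding eigenvalue is positive. The quantity $|1-z|/|1+z|$ is unchanged by $z\mapsto1/z$, and equals $1-2\operatorname{Re}z+O(|z|^2)$ near $0$. Thus

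$$|B(t)|=1-\frac2t\,\bigl(\tau(x)+\tau(y)\bigr)+o(1/t). \tag{4}$$

Comparing (3) with (4) proves the theorem. ∎

The main result of [2], Corollary 3.3 there, now follows by a translation. Li and Mathias [10] use the same translation for matrices.

**Corollary 3.2 (sum of the largest eigenvalues)** For $1\le k\le m$, the function $\sigma_k$ is sublinear and $\lambda_k$ is Lipschitz. Moreover, $\sigma_m$ is linear.

**Proof.** Positive homogeneity is part of (2). Also by (2), adding multiples of $d$ to $x$ and $y$ does not change $\sigma_k(x)+\sigma_k(y)-\sigma_k(x+y)$. So assume $\lambda_k(x)=\lambda_k(y)=0$. Then

$$\sigma_k(x+y)\le\tau(x+y)\le\tau(x)+\tau(y)=\sigma_k(x)+\sigma_k(y).$$

Finite sublinear functions on $X$ are Lipschitz, and hence so is $\lambda_k=\sigma_k-\sigma_{k-1}$, where $\sigma_0:=0$. Finally, $\sigma_m$ is sublinear and odd, so it is linear. ∎

The case $k=1$ is Gårding's theorem.

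**The Hermitian matrices (continued).** Here Corollary 3.2 is Fan's inequality, obtained without eigenvectors or a variational principle.

**Remark 3.3** For Gårding's theorem alone, it is enough to count the zeros of $P_t$. Suppose $\lambda_m(x)$, $\lambda_m(y)$ and $t$ are positive, and move $x$ and $y$ to $d$ along line segments. By (2) their eigenvalues stay positive, so $P_t$ keeps its degree and no zero meets the imaginary axis. At the end $P_t(z)=p(d)(z^2-tz+1)^m$, whose zeros lie in $H$. Hence the zeros lay in $H$ from the start, and

$$p(x+y+td)=P_t(-1)\ne0 .$$

As $t>0$ was arbitrary, $\lambda_m(x+y)\ge0$. Translating arbitrary vectors along $d$ now shows that $\lambda_m$ is superadditive, or equivalently that $\lambda_1$ is subadditive.

### Convexity of symmetric functions of the eigenvalues

It remains to derive [2, Theorem 3.9]. The step from partial sums to convex hulls is Rado's theorem [11], whose short proof we include.

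**Theorem 3.4 (convexity)** Let $f:\mathbb R^m\to[-\infty,+\infty]$ be symmetric and convex. Given $x,y\in X$ and $0<\alpha<1$, put

$$u:=\alpha\lambda(x)+(1-\alpha)\lambda(y),\qquad v:=\lambda(\alpha x+(1-\alpha)y).$$

Then $f(v)\le f(u)$, and consequently $f\circ\lambda$ is convex. If $f$ is strictly convex, $f(u)$ is finite and $u\ne v$, then $f(v)<f(u)$.

**Proof.** Both $u$ and $v$ have decreasing coordinates. By Corollary 3.2, the sums $s_k:=\sum_{j\le k}(u_j-v_j)$ are nonnegative, and $s_m=0$. Take any $w\in\mathbb R^m$ and write $a:=w_\downarrow$. The rearrangement inequality and summation by parts give

$$w^Tv\le a^Tv=a^Tu-\sum_{k<m}(a_k-a_{k+1})s_k\le a^Tu .$$

The right side is the inner product of $w$ with some permutation of $u$. So no linear functional strictly separates $v$ from the convex hull of the permutations of $u$, and $v$ belongs to that hull. The convex set $\{f\le f(u)\}$ contains every permutation of $u$, whence $f(v)\le f(u)$.

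If $r\ge f(\lambda(x))$ and $s\ge f(\lambda(y))$ are real, then $f(v)\le f(u)\le\alpha r+(1-\alpha)s$. Thus $f\circ\lambda$ has a convex epigraph.

Finally, if $v\neq u$ then $v$ is not a permutation of $u$, since both are decreasing. It is therefore a convex combination, with positive weights, of at least two distinct permutations of $u$. If $f$ is strictly convex and $f(u)$ is finite, this gives $f(v)<f(u)$. ∎

**Remark 3.5** The finiteness of $f(u)$ in the last assertion is implicit in [2], whose Fact 3.8 requires strict convexity on the convex hull of the permutations of $u$. Without it, both sides could equal $+\infty$.

**The Hermitian matrices (conclusion).** Here Theorem 3.4 gives Davis's convexity theorem [3].
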